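# The Statistical Price of Objective Mismatch in Offline Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based reinforcement learning (MBRL) fits a world model by likelihood and then uses it to choose a policy. We determine how much data can be saved by adapting the model to the policy, even when the model class is correct. Consider a finite realizable model class $\mathcal M$, a policy class $\Pi$ with $2\le|\Pi|\le|\mathcal M|$, and effective horizon $H\ge2$. The data are independent transitions from an unknown distribution that covers the best policy in $\Pi$ with density ratio at most $C$, where $C\ge4$. At constant confidence, the minimax sample complexity for a small error $\varepsilon$ has order
$$\frac{CH^3\log|\Pi|}{\varepsilon^2}+\frac{CH^2\log|\mathcal M|}{\varepsilon},$$
with no further logarithmic factors. The size of the world model class therefore costs only $1/\varepsilon$. The rate is attained by a maximin objective whose uncertainty set depends on the policy, without any model of the behavior distribution or of density ratios. In contrast, every learner that sees the data only through the likelihood function needs order $CH^3\log|\mathcal M|/\varepsilon^2$ samples in the worst case, even to choose between two policies. The same holds for every maximin learner whose uncertainty set contains the maximum likelihood estimate. The results are statistical: our algorithm enumerates both classes.

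## 1. Introduction and Related Works

An offline MBRL agent learns a world model from a fixed dataset and evaluates policies inside it. The model is trained to predict transitions, but the agent is judged by its return. This discrepancy is called objective mismatch (Lambert et al., 2020). Chen et al. (2025) identify the joint adaptation of model and policy under one objective as an open problem for the offline setting. Their method, ROMBRL, maximizes the worst-case return over a KL ball around the maximum likelihood estimate (MLE), following CPPO (Uehara & Sun, 2022) and RAMBO (Rigter et al., 2022).

The guarantees for these objectives charge for the entire model class in their leading term. With $N$ samples, the bound of Chen et al. contains the fourth root of the log-size of the uncertainty set divided by $N$. Uehara & Sun obtain order $\sqrt{\log|\mathcal M|/N}$. Wang et al. (2024) sharpen the dependence on horizon and variance, and keep the factor $\sqrt{\log|\mathcal M|}$. Yet a world model can be far larger than the controller it serves (Ha & Schmidhuber, 2018), and sometimes the task is only to choose among a few controllers. **We show that, under density-ratio coverage, the size of the model class can be removed from the leading term, and that the likelihood function does not contain enough information to do so.**

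The usual case for decision-aware model learning is misspecification: an imperfect model should spend its capacity where values are affected (Farahmand et al., 2017; Amad & van der Schaar, 2026). Dann et al. (2026) separate log-loss learning from metric-aware learning in an online setting. Our separation concerns offline learning with a correct class, and it covers all rules based on the likelihood. Its mechanism goes back to Robins & Ritov (1997), who showed that ignoring known sampling probabilities can prevent uniformly consistent estimation over unrestricted classes. In our setting the class is finite, and the successful learner does not know the sampling probabilities either.

Our algorithm borrows minimax balancing weights from causal inference (Athey et al., 2018; Kallus, 2018; Hirshberg & Wager, 2021). The closest result is that of Gu et al. (2026). They estimate linear functionals of a black-box regression function with error $N^{-1/2}$ plus the squared stochastic error of the class, without a propensity model, and prove a matching lower bound in the partial linear model. Sparse regression has a rate of the same form (Cai & Guo, 2017). The return of a policy, however, is a nonlinear functional of the world model, and its occupancy depends on the unknown dynamics. Weighted corrections in RL, such as those of Voloshin et al. (2021) and Kallus & Uehara (2022), require a class or an estimator of density ratios. We assume neither.

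Our contributions, for finite realizable classes and independent transitions, are as follows. (1) We give a maximin objective with one policy-dependent constraint whose leading error term involves $\log|\Pi|$ in place of $\log|\mathcal M|$. The main new tool is a second-order simulation lemma that loses no factor of the horizon. (2) We prove a matching lower bound, valid even when the behavior distribution is known. (3) We determine the slower optimal rate of likelihood-based learners and of pessimism around the MLE, including the ROMBRL objective at any radius. (4) We show that the improvement is impossible under the weaker, model-relative coverage assumed by Uehara & Sun and Chen et al.

## 2. Background

**Offline Model-based Reinforcement Learning:** States, actions and reward values range over finite sets, whose sizes never enter our bounds. The available actions may depend on the state. Write $x=(s,a)$ and $y=(r,s')$, with $r\in[0,1]$. A world model is a kernel $P(y|x)$, and $Pf(x)=\sum_yP(y|x)f(y)$. The initial distribution and the discount $\gamma\in[0,1)$ are known, and $H=1/(1-\gamma)$.

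For a stationary policy $\pi$, let $J(\pi,P)\in[0,H]$ be its expected discounted return and $V^{\pi,P}$ its value function. Define the one-step target
$$U^{\pi,P}(r,s')=r+\gamma V^{\pi,P}(s')\in[0,H].$$

The learner knows a finite class $\mathcal M$ containing the true model $P^*$, and a finite class $\Pi$ of stationary policies. It receives $N$ independent samples with $x_i\sim\mu$ and $y_i\sim P^*(\cdot|x_i)$, where $\mu$ is unknown. It outputs $\hat\pi\in\Pi$, whose *regret* is $\max_{\pi\in\Pi}J(\pi,P^*)-J(\hat\pi,P^*)$. If $\Pi$ contains an optimal policy of each model, this is regret against the optimal policy.

**Coverage:** Let $d_\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr(x_t=x)$ be the occupancy of $\pi$ under $P^*$. The density-ratio and model-relative coefficients are
$$C_\pi=\max_x\frac{d_\pi(x)}{\mu(x)},\qquad C^{\rm rel}_\pi=\max_{P\in\mathcal M}\frac{\mathbb E_{d_\pi}[\mathrm{TV}(P(\cdot|x),P^*(\cdot|x))^2]}{\mathbb E_{\mu}[\mathrm{TV}(P(\cdot|x),P^*(\cdot|x))^2]}\le C_\pi,$$
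with $0/0=0$. To allow unbounded ratios, for $C\ge1$ let $\rho_{\pi,C}=\min\{d_\pi/\mu,C\}$ and define
$$\zeta_\pi(C)=\sum_x\big(d_\pi(x)-C\mu(x)\big)_+,\qquad \sigma_\pi(C)^2=H^2\,\mathbb E_\mu\!\left[\rho_{\pi,C}(x)^2\,\mathrm{Var}_{P^*(\cdot|x)}\big(U^{\pi,P^*}\big)\right].$$
We always have $\sigma_\pi(C)^2\le CH^3/4$ (Appendix A). When $C_\pi<\infty$, we have $\zeta_\pi(C_\pi)=0$, and $\sigma_\pi(C_\pi)^2$ is the nonparametric efficiency bound for evaluating $\pi$ (Kallus & Uehara, 2022).

**Learning from the Likelihood:** We study two families of learners.

**Definition 2.1.** A learner is *likelihood-based* if its output is a possibly randomized function of the vector $\big(\prod_{i=1}^NP(y_i|x_i)\big)_{P\in\mathcal M}$. It is *MLE-anchored* if it maximizes a score $\hat J$, computed from the data in any way, that satisfies
$$\min_{P\in\mathcal M}J(\pi,P)\le\hat J(\pi)\le J(\pi,P_{\rm MLE})\qquad\text{for all }\pi\in\Pi.$$
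Here $P_{\rm MLE}$ maximizes the likelihood of the dataset, with ties broken uniformly at random.

The first family includes planning in the MLE, pessimism over likelihood-ratio sets, and every Bayesian rule with a fixed prior on $\mathcal M$. The second includes maximin over any subset of $\mathcal M$ that contains the MLE, even a subset with a data-dependent radius. In particular, it includes exact solutions of the ROMBRL objective and of its relaxation with a fixed Lagrange multiplier.

## 3. Theoretical Results

We keep the maximin form and let the policy determine the uncertainty set:
$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{P\in\Phi_\pi}J(\pi,P).\tag{1}$$
The set $\Phi_\pi$ is a likelihood-ratio set cut by one weighted constraint on predicted values. It is defined in Eq. (5) of Section 4 from the data, the two classes and a confidence level $\delta$. A minimum over an empty set is taken to be zero.

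Our main guarantee is the following. (The proof is in Appendix A.)

**Theorem 3.1.** *Let $N\ge2$, $\delta\in(0,1)$ and $K=\min\{|\Pi|,|\mathcal M|\}$. In the setting of Section 2, define*
$$\mathcal E(\pi)=\min_{C\ge1}\left\{\sigma_\pi(C)\sqrt{\frac{\log(2K/\delta)}{N}}+\frac{CH^2\log(2|\mathcal M|/\delta)}{N}+H^2\zeta_\pi(C)\right\}.$$
*There is a universal constant $c$ such that, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$P^*\in\Phi_\pi,\qquad\max_{P\in\Phi_\pi}|J(\pi,P)-J(\pi,P^*)|\le c\,\mathcal E(\pi),\qquad J(\pi,P^*)-J(\hat\pi,P^*)\le c\,\mathcal E(\pi).$$
*In particular, for every comparator $\pi\in\Pi$ with $C_\pi<\infty$,*
$$J(\pi,P^*)-J(\hat\pi,P^*)\le c\left(\sqrt{\frac{C_\pi H^3\log(2K/\delta)}{N}}+\frac{C_\pi H^2\log(2|\mathcal M|/\delta)}{N}\right).\tag{2}$$

Only the comparator needs to be covered, and the learner is not told its coefficient. Neither term of Eq. (2) can be improved. (The proof is in Appendix B.)

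**Theorem 3.2.** *Let $\gamma\ge1/2$, $C\ge4$ and $N\ge1$, and let $2\le K\le M$ be integers. There are classes with $|\Pi|\le K$ and $|\mathcal M|\le M$, and a distribution $\mu$, such that $C_\pi\le C$ for all $\pi\in\Pi$ and all $P^*\in\mathcal M$, and the following holds. For every learner, even one that knows $\mu$, there is a $P^*\in\mathcal M$ under which, with probability at least $1/7$, the regret is at least*
$$c'\min\left\{H,\ \sqrt{\frac{CH^3\log K}{N}}+\frac{CH^2\log M}{N}\right\}.$$
*Here and below, $c'>0$ is a universal constant.*

In a contextual bandit with known $\mu$, importance weighting removes the dependence on $\mathcal M$ altogether. The second term persists here because errors at two consecutive transitions multiply.

The two families of Definition 2.1 cannot attain this rate. (The proof is in Appendix C.)

**Theorem 3.3.** *Let $\gamma\ge1/2$, $C\ge4$, $N\ge1$ and $M\ge2$. There are classes with $|\Pi|=2$ and $|\mathcal M|\le M$ with the following property. For every likelihood-based or MLE-anchored learner, there is an instance $(\mu,P^*)$ with $P^*\in\mathcal M$ and $\max_{\pi\in\Pi}C_\pi\le C$ on which, with probability at least $1/5$, the regret is at least*
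$$c'\min\left\{H,\ \sqrt{\frac{CH^3\log M}{N}}\right\}.\tag{3}$$

This bound is tight for both families. Maximin over the likelihood-ratio set of the full dataset belongs to both and attains it (Appendix A, Step 2).

Together, these theorems give the worst-case number of samples needed for regret $\varepsilon$ with probability $9/10$. In the table, $2\le|\Pi|\le|\mathcal M|$, $H\ge2$, $C\ge4$ bounds the density ratio of the best policy, and $\varepsilon/H$ is below a universal constant.

| Learners | Optimal sample size, up to constants |
|---|---|
| Unrestricted | $CH^3\log\lvert\Pi\rvert/\varepsilon^2+CH^2\log\lvert\mathcal M\rvert/\varepsilon$ |
| Likelihood-based or MLE-anchored | $CH^3\log\lvert\mathcal M\rvert/\varepsilon^2$ |

**The worst-case price of relying on the likelihood is therefore a factor of order $\min\{\log|\mathcal M|/\log|\Pi|,\ H/\varepsilon\}$ in the sample size.** For example, with $C$, $H$ and $|\Pi|$ fixed and $\log|\mathcal M|\asymp\sqrt N$, the two optimal regrets have orders $N^{-1/2}$ and $N^{-1/4}$.

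For likelihood-based learners, Theorem 3.3 needs $\mu$ to be unknown, since the likelihood function is a sufficient statistic when $\mu$ is known. In our construction, the states that were logged depend on the true dynamics, as they may when an informed operator collects the data.

Finally, the density ratio in Eq. (2) cannot be replaced by the model-relative coefficient. (The proof is in Appendix D.)

**Theorem 3.4.** *For the parameters and classes of Theorem 3.3, there is a $\mu$ with $C^{\rm rel}_\pi\le C$ for all $\pi\in\Pi$ and $P^*\in\mathcal M$ such that the following holds. Every learner, even one that knows $\mu$, has regret at least (3) with probability at least $3/8$ under some $P^*\in\mathcal M$.*

## 4. Policy-guided Uncertainty Sets

Split the data into two parts of size $n=\lfloor N/2\rfloor$. Let $\mathcal L(P)$ be the log-likelihood of the first part and $\bar P$ a maximizer of it. Define
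$$\Phi=\{P\in\mathcal M:\mathcal L(P)\ge\mathcal L(\bar P)-\beta\},\qquad\beta=2\log(4|\mathcal M|/\delta).$$
Models in $\Phi$ can disagree about a return by order $\sqrt{\log|\mathcal M|/N}$. We use the second part, denoted $(x_i,y_i)_{i=1}^n$, to resolve this disagreement separately for each policy.

Write $U^\pi=U^{\pi,\bar P}$. Lemma A.3 below shows that, for a covered policy and $P\in\Phi$,
$$J(\pi,P)-J(\pi,P^*)=H\,\mathbb E_{d_\pi}\big[(P-P^*)U^\pi\big]+\text{a second-order remainder}.$$
Suppose that weights $w_i$ on the points $x_i$ imitate the measure $Hd_\pi$. Then $J(\pi,P)-\sum_iw_i\,PU^\pi(x_i)$ is nearly constant over $P\in\Phi$. **The learner can search for weights with this property without knowing $d_\pi$ or $\mu$.**

Let $\ell=\log(8|\Pi|/\delta)$, and write $\operatorname{osc}$ for maximum minus minimum. For $w\in\mathbb R^n$, define
$$B_\pi(w)=\operatorname*{osc}_{P\in\Phi}\Big[J(\pi,P)-\sum_iw_i\,PU^\pi(x_i)\Big],$$
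$$R_\pi(w)=\sqrt{2\ell\max_{P\in\Phi}\sum_iw_i^2\,\mathrm{Var}_{P(\cdot|x_i)}(U^\pi)}+H\ell\,\|w\|_\infty .$$
The first quantity is the disagreement left unexplained by the weights. The second bounds the noise in the weighted targets. Choose
$$w^\pi\in\arg\min_{w\in\mathbb R^n}\{B_\pi(w)+2R_\pi(w)\}.\tag{4}$$
This objective is convex and coercive, so a minimizer exists. Ties are broken without using $y_1,\dots,y_n$. These outcomes enter only in the last step:
$$\Phi_\pi=\Big\{P\in\Phi:\ \Big|\sum_iw_i^\pi\big(U^\pi(y_i)-PU^\pi(x_i)\big)\Big|\le R_\pi(w^\pi)\Big\}.\tag{5}$$

Eq. (1) is thus a Stackelberg game in which the leader's policy also determines the follower's feasible set. The radius $R_\pi$ pays for one test per policy. The test may reject the MLE, which is how the method escapes Theorem 3.3.

## 5. Algorithm and Deployment Robustness

The algorithm has three stages.

1. Compute $\bar P$ and $\Phi$ from the first part of the data.
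2. For each $\pi\in\Pi$, solve Eq. (4) using the state-action pairs of the second part.
3. Form the sets in Eq. (5) and solve Eq. (1).

Given policy evaluation in each model, Eq. (4) is a second-order cone program of size polynomial in $n$ and $|\mathcal M|$. We make no claim of computational efficiency for exponentially large classes.

Chen et al. also seek robustness to noise added to transitions at deployment. Such noise is a channel $T(\tilde y|x,y)$, which turns a model $P$ into $TP(\tilde y|x)=\sum_yP(y|x)T(\tilde y|x,y)$. Let $\mathcal T$ be a known finite family of channels. For each $T$, pass the recorded outcomes independently through $T$. Build sets $\Phi_{\pi,T}$ from these data and the class $\{TP:P\in\mathcal M\}$, using confidence level $\delta/|\mathcal T|$.

**Corollary 5.1.** *Let $\hat\pi$ maximize $\min_T\min_{P\in\Phi_{\pi,T}}J(\pi,P)$. Let $\mathcal E_T$ be $\mathcal E$ computed under the dynamics $TP^*$, with $\delta/|\mathcal T|$ in place of $\delta$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
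$$\min_TJ(\pi,TP^*)-\min_TJ(\hat\pi,TP^*)\le c\max_T\mathcal E_T(\pi).$$

*Proof.* For each $T$, the transformed data are independent samples from $\mu$ and $TP^*$. By Theorem 3.1 and a union bound, each inner minimum lies between $J(\pi,TP^*)-c\,\mathcal E_T(\pi)$ and $J(\pi,TP^*)$. Minimize over $T$ and use the definition of $\hat\pi$. ∎

The coverage needed here is that of the comparator under the perturbed dynamics.

## 6. Conclusion

Objective mismatch has a statistical cost even when the model class is correct. For finite classes, independent transitions and density-ratio coverage, we determined that cost up to universal constants. One policy-dependent constraint moves the size of the world model class from the $1/\varepsilon^2$ term of the sample complexity to the $1/\varepsilon$ term. No choice of radius around the MLE, and no fixed prior over models, achieves this. We leave open the sharp rates for dependent trajectory data and an implementation for neural world models.

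## Impact Statement

This work is theoretical and reports no experiments. Its guarantees depend on realizability and coverage, which would need separate justification in an application.

## References

Amad, H. and van der Schaar, M. DT²: Decision-targeted digital twins. arXiv:2606.25923, 2026.

Athey, S., Imbens, G. W., and Wager, S. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *JRSS B*, 2018.

Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 2017.

Chen, J., Xu, L., Venugopal, A., and Schneider, J. Policy-driven world model adaptation for robust offline model-based reinforcement learning. arXiv:2505.13709, 2025.

Dann, C., Mansour, Y., and Mohri, M. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

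Farahmand, A.-m., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Ha, D. and Schmidhuber, J. World models. arXiv:1803.10122, 2018.

Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Kallus, N. Balanced policy evaluation and learning. *NeurIPS*, 2018.

Kallus, N. and Uehara, M. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.

Lambert, N., Amos, B., Yadan, O., and Calandra, R. Objective mismatch in model-based reinforcement learning. *L4DC*, 2020.

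Osękowski, A. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

Rigter, M., Lacerda, B., and Hawes, N. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. *NeurIPS*, 2022.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022. arXiv:2107.06226.

Voloshin, C., Jiang, N., and Yue, Y. Minimax model learning. *AISTATS*, 2021.

Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## A. Proof of Theorem 3.1

We first establish three lemmas. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For distributions $p$ and $q$, let $h(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le2$. The first lemma is standard; a version of its second inequality is used by Wang et al. (2024).

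**Lemma A.1.** *If $f$ takes values in an interval of length $D$ and $h=h(p,q)$, then*
$$|pf-qf|\le D\sqrt h,\qquad|pf-qf|\le2\sqrt h\,\mathrm{sd}_q(f)+Dh,\qquad\mathrm{sd}_p(f)\le\mathrm{sd}_q(f)+D\sqrt h.$$

*Proof.* The first inequality follows from $\mathrm{TV}(p,q)\le\sqrt h$. Let $f_0=f-qf$, so that $|f_0|\le D$. For the second, sum
$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$$
against $f_0$ and apply Cauchy–Schwarz. For the third, $\mathrm{sd}_p(f)\le\|\sqrt pf_0\|_2\le\|\sqrt qf_0\|_2+D\sqrt h$. ∎

Fix a policy $\pi$, and normalize all values to $[0,1]$:
$$u^P=U^{\pi,P}/H,\qquad q^P=Pu^P,\qquad j(P)=J(\pi,P)/H.$$
Stars refer to $P^*$. Variances and standard deviations without a subscript are taken under $P^*(\cdot|x)$ and viewed as functions of $x$. Put $h_P(x)=h(P(\cdot|x),P^*(\cdot|x))$. The Bellman equation reads
$$u^P(r,s')=(1-\gamma)r+\gamma\,\mathbb E_{a'\sim\pi(\cdot|s')}\,q^P(s',a').\tag{6}$$

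For a function $f$ of $x$, let $\langle f\rangle=H\,\mathbb E_{d_\pi}f=\sum_t\gamma^t\,\mathbb Ef(x_t)$. Let $f^+(x)$ be the expectation of $f$ at the next state-action pair under $P^*$ and $\pi$. Telescoping gives
$$\langle f-\gamma f^+\rangle=\mathbb Ef(x_0).\tag{7}$$
Taking $f=q^P-q^*$ yields the simulation identity
$$j(P)-j^*=\langle(P-P^*)u^P\rangle.\tag{8}$$

Jensen's inequality in Eq. (6), together with $r^2\le r$, gives
$$\mathrm{Var}(u^*)\le(1-\gamma)\mathbb E[r|x]+\gamma\big((q^*)^2\big)^+-(q^*)^2.$$
By Eq. (7), $\langle\mathrm{Var}(u^*)\rangle\le j^*-(j^*)^2\le1/4$. Since $\mu\rho_{\pi,C}^2\le Cd_\pi$, this proves $\sigma_\pi(C)^2\le CH^3/4$.

The next lemma is the main step. It bounds the total variance of the *error* of a value function by the accumulated squared model error, with a constant independent of the horizon. The proof uses a convex potential, in the manner of Burkholder's method for martingale inequalities (Osękowski, 2012).

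**Lemma A.2.** *For every model $P$, we have $\langle\mathrm{Var}(u^P-u^*)\rangle\le2000\,\langle h_P\rangle$.*

*Proof.* For $a\in\mathbb R$ and $b\in[0,1]$, let $g(b)=2-b^2\in[1,2]$ and $F(a,b)=a^2/g(b)$. For every real $t$,
$$F(a,b)=2ta-t^2g(b)+\frac{(a-tg(b))^2}{g(b)}.\tag{9}$$
Hence $F(a,b)=\max_t\{2ta-t^2g(b)\}$, and $F$ is jointly convex.

Write
$$e=u^P-u^*,\qquad m=P^*e,\qquad\xi=(P-P^*)u^P.$$
Then $|m|\le1$ and $q^P-q^*=m+\xi$. At a fixed $x$, consider the Jensen gap
$$G=P^*[F(e,u^*)]-F(m,q^*).$$
Apply Eq. (9) with $t=m/g(q^*)$. Since $P^*[g(u^*)]=g(q^*)-\mathrm{Var}(u^*)$ and $2tm-t^2g(q^*)=F(m,q^*)$, we obtain
$$G\ge t^2\,\mathrm{Var}(u^*)+\tfrac12P^*\big[(e-tg(u^*))^2\big].$$
Now $|m|\le2|t|$, and $g$ is 2-Lipschitz. Therefore
$$|m|\,\mathrm{sd}(u^*)\le2\sqrt G,\qquad\mathrm{sd}(e)\le\sqrt{P^*[(e-tg(u^*))^2]}+2|t|\,\mathrm{sd}(u^*)\le\sqrt{6G},\tag{10}$$
where the last step is Cauchy–Schwarz.

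By Lemma A.1, $\xi^2\le h_P$ and $|\xi|\le2\sqrt{h_P}\,(\mathrm{sd}(u^*)+\mathrm{sd}(e))+h_P$. Define $f=F(q^P-q^*,q^*)\ge0$. Using Eq. (10),
$$f-F(m,q^*)\le2|m||\xi|+\xi^2\le18\sqrt{h_PG}+3h_P\le G/2+165\,h_P.\tag{11}$$

By Eq. (6), the point $(e,u^*)(r,s')$ is the convex combination
$$(1-\gamma)(0,r)+\gamma\,\mathbb E_{a'}\,(q^P-q^*,\,q^*)(s',a').$$
Since $F$ is convex and $F(0,r)=0$, it follows that $G+F(m,q^*)=P^*[F(e,u^*)]\le\gamma f^+$. Adding Eq. (11) gives
$$G/2+f-\gamma f^+\le165\,h_P.$$
Apply $\langle\cdot\rangle$. By Eq. (7) and $f\ge0$, we get $\langle G\rangle\le330\langle h_P\rangle$. Eq. (10) then gives $\langle\mathrm{Var}(e)\rangle\le1980\langle h_P\rangle$. ∎

**Lemma A.3 (second-order simulation lemma).** *If $\langle h_P\rangle\le\tau$ and $\langle h_{P'}\rangle\le\tau$, then*
$$\big|j(P)-j^*-\langle(P-P^*)u^{P'}\rangle\big|\le181\,\tau.$$

*Proof.* By Eq. (8), the left side equals $|\langle(P-P^*)(u^P-u^{P'})\rangle|$. Lemma A.2 and the triangle inequality give $\langle\mathrm{Var}(u^P-u^{P'})\rangle\le8000\tau$. By Lemma A.1 with $D=2$ and Cauchy–Schwarz, the left side is at most $2\sqrt{\tau\cdot8000\tau}+2\tau\le181\tau$. ∎

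We now prove the theorem. We use Bernstein's inequality in the following form. If independent centered variables satisfy $|X_i|\le b$ and $\sum_i\mathrm{Var}(X_i)\le v$, then $|\sum_iX_i|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$.

**Step 1: the likelihood set.** For each $P$,
$$\mathbb E\,e^{(\mathcal L(P)-\mathcal L(P^*))/2}=\big(1-\tfrac12\mathbb E_\mu h_P\big)^n\le e^{-n\mathbb E_\mu h_P/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every $P\in\mathcal M$ satisfies $\mathcal L(P)-\mathcal L(P^*)\le\beta-n\,\mathbb E_\mu h_P$. On this event,
$$P^*\in\Phi,\qquad\mathbb E_\mu h_P\le2\beta/n\quad\text{for all }P\in\Phi.\tag{12}$$
From now on, condition on a first part of the data for which Eq. (12) holds.

For each $\pi$, fix a $C$ attaining the minimum in $\mathcal E(\pi)$. This choice does not depend on the data. Abbreviate
$$\sigma=\sigma_\pi(C),\quad\zeta=\zeta_\pi(C),\quad\omega=H\rho_{\pi,C},\quad\kappa=HC/n,\quad\tau=2\beta\kappa+2H\zeta.$$
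Then $\omega/n\le\kappa$ and $\mathbb E_\mu[\omega^2\mathrm{Var}(u^*)]=\sigma^2/H^2$. Since $\mu\rho_{\pi,C}=d_\pi-(d_\pi-C\mu)_+$,
$$|\langle f\rangle-\mathbb E_\mu[\omega f]|\le H\zeta\|f\|_\infty,\qquad\mathbb E_\mu[\omega f]\le\langle f\rangle\ \text{ for }f\ge0.\tag{13}$$
Eqs. (12) and (13) imply $\langle h_P\rangle\le\tau$ for every $P\in\Phi$, including $\bar P$.

**Step 2: the accuracy of the likelihood alone.** Apply Lemma A.3 with $P'=P^*$, followed by Eq. (13), Lemma A.1 and Cauchy–Schwarz. For every $P\in\Phi$,
$$|j(P)-j^*|\lesssim\mathbb E_\mu\big[\omega\,\mathrm{sd}(u^*)\sqrt{h_P}\big]+\tau\lesssim\frac\sigma H\sqrt{\frac\beta n}+\tau.\tag{14}$$
When $|\Pi|>|\mathcal M|$, the right side is $\lesssim\mathcal E(\pi)/H$. Since $\Phi_\pi\subseteq\Phi$, this proves the required accuracy in that case.

Steps 1 and 2 also apply with all $N$ samples used in the likelihood. Taking $C=C_\pi$ and using that regret is at most $H$, they show that maximin over $\Phi$ attains the order (3) at constant confidence.

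**Step 3: the true model passes every test.** Condition also on $x_1,\dots,x_n$. The weights $w^\pi$ are then fixed. The variables $w_i^\pi(U^\pi(y_i)-P^*U^\pi(x_i))$ are independent, centered and bounded by $H\|w^\pi\|_\infty$. Because $P^*\in\Phi$, their total variance is at most the maximum appearing in $R_\pi$. By Bernstein's inequality, $P^*\in\Phi_\pi$ for all $\pi$, except with probability $2|\Pi|e^{-\ell}=\delta/4$.

If both $P$ and $P^*$ lie in $\Phi_\pi$, then $|\sum_iw_i^\pi(P-P^*)U^\pi(x_i)|\le2R_\pi(w^\pi)$. Hence, for every $w\in\mathbb R^n$,
$$|J(\pi,P)-J(\pi,P^*)|\le B_\pi(w^\pi)+2R_\pi(w^\pi)\le B_\pi(w)+2R_\pi(w).\tag{15}$$

**Step 4: good weights exist.** Assume $|\Pi|\le|\mathcal M|$, and let $L=\log(16|\mathcal M||\Pi|/\delta)$. We bound Eq. (15) at $w_i=\omega(x_i)/n\in[0,\kappa]$, now treating $x_1,\dots,x_n$ as random. Write $\bar u=u^{\bar P}$.

For $P\in\Phi$, put $g_P=(P-P^*)\bar u$. Then $|g_P|\le1$ and $g_P^2\le h_P$. The sum $\sum_iw_ig_P(x_i)$ has mean $\mathbb E_\mu[\omega g_P]$ and variance at most $\kappa\tau$. By Bernstein's inequality and Eq. (13), except with probability $2e^{-L}$,
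$$\Big|\sum_iw_ig_P(x_i)-\langle g_P\rangle\Big|\le\sqrt{2\kappa\tau L}+2\kappa L+H\zeta\lesssim\tau+\kappa L.\tag{16}$$

Next let $v_P=\sum_iw_i^2\,\mathrm{Var}_{P(\cdot|x_i)}(\bar u)$. Lemma A.1 gives
$$\mathrm{Var}_{P(\cdot|x)}(\bar u)\le3\big(\mathrm{Var}(u^*)+\mathrm{Var}(\bar u-u^*)+h_P\big).$$
By Lemma A.2 and Eq. (13), $\mathbb Ev_P\lesssim\sigma^2/(H^2n)+\kappa\tau$. The summands of $v_P$ lie in $[0,\kappa^2]$, so its variance is at most $\kappa^2\,\mathbb Ev_P$. Except with probability $2e^{-L}$,
$$v_P\le2\,\mathbb Ev_P+2\kappa^2L\lesssim\frac{\sigma^2}{H^2n}+\kappa\tau+\kappa^2L.\tag{17}$$

Eqs. (16) and (17) hold for all $\pi\in\Pi$ and $P\in\Phi$, except with probability $4|\Pi||\mathcal M|e^{-L}=\delta/4$. Lemma A.3 with $P'=\bar P$ and Eq. (16) give
$$\frac{B_\pi(w)}H\le2\max_{P\in\Phi}\Big|j(P)-j^*-\sum_iw_ig_P(x_i)\Big|\lesssim\tau+\kappa L.$$
Since $\ell\le L$ and $\sqrt{\ell\kappa\tau}\le\tau+\kappa\ell$, Eq. (17) gives
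$$\frac{R_\pi(w)}H\lesssim\frac\sigma H\sqrt{\frac\ell n}+\tau+\kappa L.$$
We have $\ell\lesssim\log(2K/\delta)$, $\beta+L\lesssim\log(2|\mathcal M|/\delta)$ and $n\ge N/3$. The right side of Eq. (15) is therefore at most $c\,\mathcal E(\pi)$.

**Step 5: regret.** The events above hold together with probability at least $1-\delta$. On their intersection, for every $\pi\in\Pi$,
$$J(\hat\pi,P^*)\ge\min_{P\in\Phi_{\hat\pi}}J(\hat\pi,P)\ge\min_{P\in\Phi_\pi}J(\pi,P)\ge J(\pi,P^*)-c\,\mathcal E(\pi).$$
Taking $C=C_\pi$ in the definition of $\mathcal E$ gives Eq. (2). ∎

## B. Proof of Theorem 3.2

We use the standard second-moment bound for mixtures (Ingster & Suslina, 2003).

**Lemma B.1.** *Let $Q_1,\dots,Q_k$ have densities $L_1,\dots,L_k$ with respect to $Q$. Suppose that $\mathbb E_Q[L_jL_l]=1$ for $j\ne l$, that $\mathbb E_QL_j^2\le1+\alpha$, and that $N\alpha\le\log(1+k/16)$. Then*
$$\mathrm{TV}\Big(\frac1k\sum_jQ_j^{\otimes N},\,Q^{\otimes N}\Big)\le\frac18.$$

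*Proof.* The $\chi^2$ divergence is $k^{-2}\sum_{j,l}(\mathbb E_Q[L_jL_l])^N-1\le(e^{N\alpha}-1)/k\le1/16$. Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

All our constructions have two absorbing states, *win* and *lose*, each with one action. Every step from *win* pays 1, and all other rewards are 0. Entering *win* at time $t$ therefore gives return $\gamma^tH$. Set
$$p=\frac4{CH}\le\frac12,\qquad k=\lfloor M/2\rfloor,\qquad\eta^2=\min\left\{\frac1{16},\ \frac{\log(1+k/16)}{Np}\right\}.$$
Since $\log(1+k/16)\ge\frac1{16}\log(1+k)\ge\frac1{32}\log M$,
$$\eta^2\gtrsim\min\{1,\ CH\log M/N\}.\tag{18}$$
Every behavior distribution puts mass $(1-p)/2\ge1/4$ on each absorbing state. The density ratio there is at most $4\le C$. It remains to allocate mass $p$ to the other states.

**The policy term.** Let $m=\lfloor\log_2K\rfloor$ and $\theta^2=\min\{1/4,\ m/(12Np)\}$. The process starts uniformly in one of $m$ states, each with actions $a\in\{\pm1\}$. In the model indexed by $v\in\{\pm1\}^m$, action $a$ in state $j$ leads to *win* with probability $(1+\theta av_j)/2$ and to *lose* otherwise. Let $\Pi$ consist of the $2^m$ deterministic policies. Give each of the $2m$ initial pairs mass $p/(2m)$, so that their density ratios are at most $2/(Hp)\le C$.

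If two models differ in one coordinate, the KL divergence between their data distributions is at most
$$N\,\frac pm\,\frac{4\theta^2}{1-\theta^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $v$, each action is therefore wrong with probability at least $1/4$.

The fraction of wrong actions lies in $[0,1]$ and has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/7$, and the same is true for some fixed $v$. On that event the regret is at least
$$\gamma H\theta/8\gtrsim\min\big\{H,\ \sqrt{CH^3\log K/N}\big\}.$$

**The model term.** The process starts at a root with actions $a\in\{\pm1\}$, which define the two policies. It then enters a layer of states $z\in\{\pm1\}^k$, each with one action. Models are indexed by $(j,b)\in\{1,\dots,k\}\times\{\pm1\}$. In model $(j,b)$:

- action $a$ leads to $z$ with probability $2^{-k}(1+\eta abz_j)$;
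- state $z$ leads to *win* with probability $(1+\eta z_j)/2$, and to *lose* otherwise.

Action $a$ has return $\gamma^2H(1+ab\eta^2)/2$, so the wrong action has regret $\gamma^2H\eta^2$. Let $\mu$ put mass $p/4$ on each root action and spread mass $p/2$ uniformly over the layer. All these density ratios are at most $4/(Hp)=C$.

Let $Q$ be the law of one sample when $\eta$ is replaced by 0. Encode *win* and *lose* by $o=1$ and $o=-1$. The density of model $(j,b)$ with respect to $Q$ is $1+\eta abz_j$ on root samples, $1+\eta oz_j$ on layer samples, and 1 elsewhere. For fixed $b$, these densities satisfy
$$\mathbb E_Q[L_jL_l]=1+p\eta^2\,\mathbf 1\{j=l\}.$$
By Lemma B.1, for either $b$ the mixture over $j$ is within $1/8$ of $Q^{\otimes N}$.

Under $Q^{\otimes N}$, the learner outputs some action $a$ with probability at least $1/2$. For $b=-a$ and some $j$, it therefore outputs the wrong action with probability at least $3/8$. By Eq. (18), the regret is then $\gtrsim\min\{H,\ CH^2\log M/N\}$.

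Choosing the construction with the larger bound proves the theorem. ∎

## C. Proof of Theorem 3.3

The following lemma says that summing a sequence of signs hides most of its correlation with a second sequence, however long the sequences are.

**Lemma C.1.** *Let $0\le\eta\le1/4$ and $b\in\{\pm1\}$. Draw $(t_i,o_i)\in\{\pm1\}^2$, for $i=1,\dots,m$, independently from one of the two laws*
$$A(t,o)=\frac{1+\eta t}4,\qquad A'(t,o)=\frac{1+\eta t+bto/4}4.$$
*For every $m$, the two resulting laws of $(\sum_it_i,\,o_1,\dots,o_m)$ have total variation distance less than $0.14$.*

*Proof.* Put $\psi_i=bt_i/(4(1+\eta t_i))$. Under $A$, the $\psi_i$ and $o_i$ are all independent and centered, and
$$\lambda:=\mathbb E\psi_i^2=\frac1{16(1-\eta^2)}\le\frac1{15}.$$
The density of the full sample under $A'$ with respect to $A$ is
$$\prod_i(1+\psi_io_i)=\sum_{I\subseteq\{1,\dots,m\}}\ \prod_{i\in I}\psi_io_i.$$
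Let $e_d$ be the elementary symmetric polynomial of degree $d$. Given $\sum_it_i$, the arrangement of the $t_i$ is uniform. The conditional mean of $\prod_{i\in I}\psi_i$ is therefore $e_d(\psi)/\binom md$, where $d=|I|$. Hence the density of the stated statistic is
$$\sum_{d=0}^m\frac{e_d(\psi)\,e_d(o)}{\binom md}.$$
The terms are orthogonal, with $\mathbb Ee_d(\psi)^2=\binom md\lambda^d$ and $\mathbb Ee_d(o)^2=\binom md$. The $\chi^2$ divergence is thus $\sum_{d=1}^m\lambda^d\le1/14$. The total variation distance is at most $1/(2\sqrt{14})<0.14$. ∎

**The instances.** Keep $p$, $k$, $\eta$ and the absorbing states of Appendix B. There are $2k$ models $P_1,\dots,P_{2k}$. Assign the sign $b_j=1$ to the first $k$ and $b_j=-1$ to the others. Let $\nu$ be the product distribution on $\{\pm1\}^{2k}$ with $\mathbb E_\nu z_j=b_j/4$.

The process starts at a root with two actions, which define the two policies. Their transitions are the same in every model:

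- *safe* leads to *win* with probability $\gamma/2$, and to *lose* otherwise;
- *risky* leads to a layer state $z\sim\nu$.

Layer states have one action. In model $P_j$, state $z$ leads to *win* with probability $(1+\eta z_j)/2$ and to *lose* otherwise. Thus
$$J(\textit{safe},P_j)=\frac{\gamma^2H}2,\qquad J(\textit{risky},P_j)=\frac{\gamma^2H}2\Big(1+\frac{\eta b_j}4\Big).\tag{19}$$
The wrong action has regret $\gamma^2H\eta/8$, which is at least (3) by Eq. (18).

Let $\nu_j$ be $\nu$ with coordinate $j$ made uniform. Pair $P_j$ with the distribution $\mu_j$ that puts mass $p/4$ on each root action and mass $(p/2)\nu_j(z)$ on each layer state. Since $\nu/\nu_j\le5/4$, both policies have $C_\pi\le C$.

**What the likelihood reveals.** For each layer sample, let $z^{(i)}$ be its state and $o_i\in\{\pm1\}$ its outcome. Put $S_l=\sum_io_iz^{(i)}_l$. Let $Z$ consist of $(S_1,\dots,S_{2k})$ and all samples outside the layer, together with their positions in the dataset.

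The likelihood of $P_l$ is a factor common to all models times $\prod_i(1+\eta o_iz_l^{(i)})$. The whole likelihood vector is therefore a function of $Z$. Moreover, the MLE maximizes $S_l$.

**The statistic $Z$ reveals little about the sign.** Write $D_j$ for the law of one sample from the instance $(\mu_j,P_j)$. Define two auxiliary laws, $Q_j$ and $Q$, which agree with $D_j$ outside the layer. In the layer, all three laws draw the coordinates $z_l$ with $l\ne j$ from their $\nu$-marginals, independently of each other and of $(z_j,o)$. They differ only in the law of $(z_j,o)$:
$$D_j:\ \frac{1+\eta oz_j}4,\qquad Q_j:\ \frac{1+b_jz_j/4+\eta oz_j}4,\qquad Q:\ \frac{1+b_jz_j/4}4.$$
Under $Q$, a layer sample has $z\sim\nu$ and an independent uniform outcome. In particular, $Q$ does not depend on $j$.

First compare $D_j$ with $Q_j$. Condition on the samples outside the layer, their positions, and all coordinates other than $j$ of the layer states. Then $Z$ is a function of $S_j$ and the outcomes $(o_i)$. With $t_i=o_iz_j^{(i)}$, the two laws of $(t_i,o_i)$ are exactly those of Lemma C.1. The laws of $Z$ under $D_j^{\otimes N}$ and $Q_j^{\otimes N}$ are therefore within $0.14$.

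Next compare $Q_j$ with $Q$. The density $L_j$ equals $1+\eta oz_j/(1+b_jz_j/4)$ in the layer and 1 elsewhere. Under $\nu$, the variables $z_j/(1+b_jz_j/4)$ are independent and centered, with variance $16/15$. Hence
$$\mathbb E_Q[L_jL_l]=1+\tfrac8{15}\,p\eta^2\,\mathbf 1\{j=l\},$$
and Lemma B.1 applies to each group of $k$ models with a common sign.

Combining the two comparisons, for either sign $b$,
$$\mathrm{TV}\Big(\text{law of }Z\text{ under }\frac1k\sum_{j:\,b_j=b}D_j^{\otimes N},\ \ \text{law of }Z\text{ under }Q^{\otimes N}\Big)<0.14+\frac18<0.27.\tag{20}$$

**Likelihood-based learners.** The output is a randomized function of $Z$. Under $Q^{\otimes N}$, some action is output with probability at least $1/2$. Choose the sign $b$ for which that action is wrong. By Eq. (20), on some instance $(\mu_j,P_j)$ with $b_j=b$, that action is output with probability at least $1/2-0.27>1/5$.

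**MLE-anchored learners.** Split $z=(z_+,z_-)$ according to the signs $b_j$. The map $(o,z_+,z_-)\mapsto(-o,-z_-,-z_+)$ on layer samples preserves $Q$ and exchanges the two groups of sums $S_l$. Since ties are broken uniformly, the MLE has negative sign with probability $1/2$ under $Q^{\otimes N}$.

The MLE is a randomized function of $Z$. By Eq. (20), it has negative sign with probability greater than $1/5$ on some instance with $b_j=1$. On this event, Definition 2.1 and Eq. (19) give
$$\hat J(\textit{risky})\le J(\textit{risky},P_{\rm MLE})<\gamma^2H/2=\hat J(\textit{safe}).$$
The learner chooses *safe*, which is the wrong action. ∎

## D. Proof of Theorem 3.4

Use the models and policies of Appendix C. Let $\mu$ put mass $p/4$ on each root action and spread mass $p/2$ uniformly over the layer.

Distinct models $P_j$ and $P_l$ differ only in the layer, where their squared total variation distance is $\eta^2\mathbf 1\{z_j\ne z_l\}$. Its mean is at most $\eta^2/H$ under either policy's occupancy, and it equals $p\eta^2/4$ under $\mu$. Hence $C_\pi^{\rm rel}\le4/(Hp)=C$.

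Let $Q$ be the law of one sample when $\eta$ is replaced by 0. The density of model $P_j$ with respect to $Q$ is $1+\eta oz_j$ in the layer and 1 elsewhere. Thus
$$\mathbb E_Q[L_jL_l]=1+\tfrac12\,p\eta^2\,\mathbf 1\{j=l\}.$$
By Lemma B.1, for either sign the mixture of the laws of the full dataset is within $1/8$ of $Q^{\otimes N}$.

Take an action that the learner outputs with probability at least $1/2$ under $Q^{\otimes N}$, and the sign for which it is wrong. Under some model of that sign, the learner outputs it with probability at least $3/8$. By Eqs. (18) and (19), the regret is then at least (3). ∎
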